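\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=22mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{problem}[theorem]{Problem}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\pmt}{pm}
\newcommand{\ov}{\overline}
\title{Permanents of pattern-avoiding matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brualdi and Cao asked for the largest permanent of an $n\times n$ 0-1 matrix avoiding a given permutation pattern. For $123$ and $321$ we show that the answer is $2^{n-1}$, except that it is $9$ when $n=4$. For the other four patterns of length three we show that the exponential growth rate lies between $1.8725$ and $1.91$; the previous bounds were $1.856$ and $2.214$. We also prove that the permanent of a 0-1 matrix avoiding a fixed pattern can be computed in polynomial time if the pattern has length at most three, answering a question of Wagner, and is \#P-complete for every longer pattern.
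\end{abstract}

\section{Introduction}

The permanent of a 0-1 matrix counts the perfect matchings of a bipartite graph. Two of the basic results about it are Br\`egman's upper bound in terms of the row sums~\cite{bregman} and Valiant's theorem that it is \#P-complete~\cite{valiant}. We study what becomes of the extremal problem and the computational problem when a permutation pattern is forbidden.

A 0-1 matrix \emph{contains} $\sigma\in S_k$ if there are rows $r_1<\dots<r_k$ and columns $c_1<\dots<c_k$ with a one in each position $(r_i,c_{\sigma(i)})$. Otherwise it \emph{avoids} $\sigma$. Brualdi and Cao~\cite{bc} asked for the largest permanent $f_\sigma(n)$ of a $\sigma$-avoiding $n\times n$ matrix. Up to symmetry, the patterns of length three are $321$ and $312$.

The pattern $312$ has become a test case for machine learning in combinatorics. Wagner~\cite{wagner} used reinforcement learning to refute a guess of Brualdi and Cao, and showed that $f_{312}$ begins $1,2,4,8,16,32,64,120$. He asked for the value of $c=\lim f_{312}(n)^{1/n}$, and whether permanents of $312$-avoiding matrices can be computed quickly. Charton, Ellenberg, Wagner and Williamson~\cite{pb} later compared transformers with a specialized search at $n=25$, reaching $5\,200\,384$. With the supermultiplicativity and the upper bound from~\cite{wagner}, this gives $1.856<c\le 24^{1/4}<2.214$.

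We solve the problem for $321$ and determine $c$ to within two percent. The exact value of $c$ remains open. The paper is organized as follows.
\begin{itemize}
\item In Section~\ref{sec:max} we consider the extremal problem.
\begin{itemize}
\item In \S\ref{sub:321} we prove that $f_{321}(n)=2^{n-1}$ for all $n\ne4$, so that this sequence is
$$1,\quad2,\quad4,\quad9,\quad16,\quad32,\quad64,\quad128,\quad\dots$$
It is also the maximum number of perfect matchings of a planar bipartite graph on $2n$ vertices.
\item In \S\ref{sub:split} we give a recursion for the permanents of $312$-avoiding matrices.
\item In \S\ref{sub:lower} we construct matrices showing that $c>1.8725$ and $f_{312}(25)\ge5\,221\,225$.
\item In \S\ref{sub:upper} we prove that $f_{312}(n)\le1.91^n$. Hence $321$ and $312$ have different growth rates, although they allow the same number of ones~\cite{bc}.
\end{itemize}
\item In Section~\ref{sec:comp} we show that the permanent of $\sigma$-avoiding 0-1 matrices is computable in polynomial time if $\sigma$ has length at most three, and is \#P-complete otherwise.
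\end{itemize}

\section{Maximizing the permanent}\label{sec:max}

\subsection{The pattern 321 and planar bipartite graphs}\label{sub:321}

We identify a 0-1 matrix with its bipartite graph, and call the vertices rows and columns. All graphs are simple, and $\pmt(G)$ is the number of perfect matchings of $G$.

Kasteleyn~\cite{kast} showed that the ones in the $n\times n$ matrix of a planar bipartite graph $G$ can be given signs so that the resulting matrix $K$ has $|\det K|=\pmt(G)$. For a quadrangulation this can be done so that the signs around each face have product $-1$. Hadamard's inequality now gives
\begin{equation}\label{eq:had}
\pmt(G)^2\le\prod_v \deg(v),
\end{equation}
where $v$ ranges over either colour class. This bound, and refinements of it by the Hadamard--Fischer inequality, were studied by Behmaram and Friedland~\cite{bf}. Since $G$ has at most $4n-4$ edges when $n\geq2$, it yields $\pmt(G)\le\frac98\cdot2^{n-1}$. We show that the factor $\frac98$ is needed for just one graph.

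\begin{theorem}\label{thm:planar}
A planar bipartite graph with $n$ vertices in each class has at most $2^{n-1}$ perfect matchings, unless it is the cube, which has $9$.
\end{theorem}

\begin{proof}
For $n\le4$ this follows from~\eqref{eq:had}, as the cube is the only cubic bipartite graph on eight vertices. Let $n\ge5$ and use induction. By adding edges we may assume that $G$ is a quadrangulation, so it is $2$-connected and has $4n-4$ edges.

\emph{Step 1: we may assume that $G$ is $3$-connected.}
Suppose that deleting $z,z'$ leaves nonempty sets $X,Y$ with no edges between them. Then $z$ and $z'$ have the same colour, since otherwise the faces at $z$ would connect all remaining neighbours of $z$. Say both are rows. If $G$ has a perfect matching, the surplus of columns over rows is nonnegative in each of $X,Y$, and the two surpluses add up to $2$. If they are $2$ and $0$, then
$$\pmt(G)=\pmt(X+z+z')\pmt(Y)\le(9/8)^2\,2^{n-2}<2^{n-1}.$$
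If both are $1$, then $\pmt(G)=\alpha\beta'+\alpha'\beta$, where $\alpha=\pmt(X+z)$, $\alpha'=\pmt(X+z')$, and $\beta,\beta'$ are defined likewise from $Y$. Let $X$ have $m$ columns. We claim that $\alpha^2+\alpha'^2\le2\cdot4^{m-1}$.

This holds by induction unless, say, $X+z$ is the cube. In that case, contract one component of $Y$ to a vertex and delete the others. We obtain a planar bipartite graph with ten vertices, hence at most $16$ edges, so $z'$ has at most two neighbours in $X$. The cube minus a row and a column has at most three perfect matchings. Thus $\alpha'\le6$, and $9^2+6^2<128$ proves the claim. The same argument applies to $Y$, and Cauchy--Schwarz gives $\pmt(G)\le2^{n-1}$.

\emph{Step 2: a gain over Hadamard's inequality.}
All degrees are now at least $3$. View each vertex as a row or column vector of $K$. Define a graph $\Gamma$ by joining two vertices of the same colour if their inner product is nonzero. An edge of $\Gamma$ has weight $2$ if this inner product has absolute value at least $2$, or if both ends have degree $3$. Other edges have weight $1$. Degrees always refer to $G$. We claim that it suffices to find a forest $F\subseteq\Gamma$ of weight at least $4$ inside one colour class.

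Root the trees of $F$ and apply Gram--Schmidt to that class, taking parents before children. The distance of a vector from the span of the earlier ones is at most its distance from the line spanned by its parent. Therefore
$$(\det K)^2\le\prod_v\deg(v)\prod_{vv'\in F}\left(1-\frac{\langle v,v'\rangle^2}{\deg(v)\deg(v')}\right)
\le 4^{n-1}\cdot\frac{81}{64}\cdot q^4\prod_v\theta(\deg v).$$
Here $\theta(d)=\frac d4(\frac34)^{d-4}$ and $q=\max\{\sqrt{8/9},\,1-1/(d_1d_2)\}$, where $d_1\ge d_2$ are the two largest degrees in the class. We have $\theta(3)=\theta(4)=1$, and $\theta$ decreases afterwards. If $d_1\le4$ then $q^4=\frac{64}{81}$. In the cases $d_1=5>d_2$, $d_1=d_2=5$, $d_1=6$ and $d_1\ge7$, the quantity $q^4\prod\theta$ is at most
$$\tfrac{15}{16}\left(\tfrac{19}{20}\right)^4,\qquad\left(\tfrac{15}{16}\right)^2\left(\tfrac{24}{25}\right)^4,\qquad\tfrac{27}{32}\left(\tfrac{35}{36}\right)^4,\qquad\tfrac{189}{256},$$
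respectively. Each of these is less than $\frac{64}{81}$, which proves the claim.

\emph{Step 3: finding the forest.}
Call a vertex \emph{lonely} if it has degree $3$ and is isolated in $\Gamma$. At least four rows have degree $3$. A nontrivial tree in $\Gamma$ containing $k$ such rows has weight at least $k$: it has at least $k$ edges, or else $k-1\geq1$ edges of weight $2$. So if no row is lonely, a spanning forest on the rows will do.

Let $u$ be lonely, with neighbours $w_1,w_2,w_3$. By parity, any other vertex adjacent to some $w_i$ is adjacent to exactly two of them. The faces at $u$ provide such a vertex $z_{ij}$ for each pair $w_i,w_j$. We show that it is unique.

Otherwise, the plane graph formed by $w_i,w_j$ and their common neighbours has a region bounded by a cycle $w_izw_jz'$ with $z,z'\ne u$. Both $z$ and $z'$ are orthogonal to $u$, so this cycle has sign product $+1$. Hence the region is not a face of $G$, and there is a vertex inside it. The third neighbour of $u$ lies outside. A vertex inside adjacent to $w_i$ or $w_j$ would therefore be adjacent to both, which the choice of the region excludes. So $\{z,z'\}$ is a cut, a contradiction.

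Thus the neighbours of any lonely vertex have degree $3$. If $w_1$ were also lonely, then $z_{12}$ and $z_{13}$ would have degree $3$ and a common third neighbour $y$. The pair $\{y,z_{23}\}$ would separate $u,w_1,w_2,w_3,z_{12},z_{13}$ from the remaining $2n-8>0$ vertices. Hence no $w_i$ is lonely.

Change the signs of columns so that $K^Te_u=e_{w_1}+e_{w_2}+e_{w_3}$. As $KK^Te_u=3e_u$, this is an eigenvector of $K^TK$ with eigenvalue $3$. It follows that the $w_i$ are pairwise orthogonal, and that $\sum_i\langle y,w_i\rangle=0$ for every other column $y$. Each $w_i$ therefore has a $\Gamma$-neighbour $y$ that is joined to at least two of $w_1,w_2,w_3$. If some $y$ is joined to all three, one of its three inner products has absolute value at least $2$, and we get a star of weight at least $4$. Otherwise two such columns give a path with four edges.
\end{proof}

\begin{theorem}\label{thm:321}
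We have $f_{321}(4)=9$, and $f_{321}(n)=2^{n-1}$ for all $n\ne4$.
\end{theorem}

\begin{proof}
The graph of a $321$-avoiding matrix is planar, by an observation familiar from track layouts~\cite{dw}. Indeed, by Mirsky's theorem its ones can be divided into two $21$-avoiding classes. Put row $i$ at the point $-i$ and column $j$ at the point $j$ of a line. Drawing one class above the line and the other below it gives no crossings. Theorem~\ref{thm:planar} now gives the upper bounds.

For the lower bounds, take $n+1$ layers of sizes $1,2,\dots,2,1$, consisting alternately of rows and columns, and join consecutive layers completely. This graph has $2^{n-1}$ perfect matchings. Order the rows and columns by layer. Two edges forming $21$ meet a common layer, so three edges forming $321$ would use three vertices of a single layer, which is impossible. Finally, the matrix with rows $1110$, $1011$, $1101$, $0111$ avoids $321$, and its graph is the cube.
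\end{proof}

\subsection{A recursion for 312-avoiding matrices}\label{sub:split}

The graph of a $312$-avoiding matrix need not be planar. We use instead a decomposition that goes back to Brualdi and Cao~\cite[proof of Theorem 13]{bc}, who applied it to count ones.

Let $A$ be $m\times n$, and let $p<m$ and $q>1$. Let $X$ be the submatrix on rows $1,\dots,p$ and columns $1,\dots,q$, and $Y$ the submatrix on rows $p,\dots,m$ and columns $q,\dots,n$. We say that $A$ \emph{splits} at $(p,q)$ if all its ones, apart from the corner $(m,1)$, lie in $X$ or $Y$. We require $X$ to be $1\times2$ if it has one row, and $Y$ to be $2\times1$ if it has one column.

\begin{lemma}\label{lem:split}
Every $312$-avoiding $m\times n$ matrix with $m,n\ge2$ splits. Conversely, if $A$ splits into $312$-avoiding pieces, then $A$ avoids $312$.
\end{lemma}

\begin{proof}
If $m=2$, or if $n\ge3$ and the first column has no one in rows $2,\dots,m-1$, split at $(1,2)$. If $m\ge3$ and the last row has no one in columns $2,\dots,n-1$, split at $(m-1,n)$. Otherwise let $q\ge2$ be least such that $A_{mq}=1$, and let $p<m$ be the last row with a one to the left of column $q$. Then $p\ge2$ and $q<n$. The only possible one strictly southwest of $(p,q)$ is the corner. A one strictly northeast of $(p,q)$ would form $312$ with that one in row $p$ and with $(m,q)$.

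For the converse, the corner lies in no copy of $312$. In a copy, the first one is strictly northeast of the other two, so all three belong to the same piece.
\end{proof}

Write $\ov A$ for the reflection of $A$ in the anti-diagonal, and let $\ell=(1\ 1)$. Let $X\diamond Y$ be obtained by identifying the bottom right cell of $X$ with the top left cell of $Y$, putting a one in the new bottom left corner, and filling the rest with zeros. A \emph{tree matrix} is a matrix built from $\ell$ and $\ov\ell$ by this operation, using $\ell$ only on the left and $\ov\ell$ only on the right. By Lemma~\ref{lem:split}, tree matrices avoid $312$, and every $312$-avoiding matrix with $m,n\ge2$ is entrywise at most a tree matrix.

We attach to $A$ a $4\times4$ matrix $\Phi(A)$, whose $(i,j)$ entry is the permanent of $A$ after the following deletions.
\begin{center}
\begin{tabular}{c|cccc}
&1&2&3&4\\\hline
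$i$&first row&first row and first column&nothing&first column\\
$j$&last column&last row and last column&nothing&last row
\end{tabular}
\end{center}
The entry is $0$ if the remaining matrix is not square, or if a line would be deleted twice. The empty matrix has permanent $1$. Note that $\Phi(\ov A)=\Phi(A)^T$.

\begin{lemma}\label{lem:rec}
Suppose that $A$ splits at $(p,q)$ into $X$ and $Y$, and put
$$\Psi=\Phi(X)\begin{pmatrix}1&0&0&0\\0&-A_{pq}&1&0\\0&1&0&0\\0&0&0&1\end{pmatrix}\Phi(Y).$$
Then $\Phi(A)_{ij}=\Psi_{ij}+A_{m1}\Psi_{i+1,j+1}$ if $i,j\in\{1,3\}$, and $\Phi(A)_{ij}=\Psi_{ij}$ otherwise.
\end{lemma}

\begin{proof}
In a matching that avoids the corner, each of row $p$ and column $q$ is used in $X$ or in $Y$. These four possibilities give the four ones of the middle matrix. Matchings containing the cell $(p,q)$ are counted twice, which the entry $-A_{pq}$ corrects. (If $p=1$ and this row is deleted, regard it as used in $X$; similarly for $q=n$ and $Y$.) Matchings containing the corner are counted by also deleting the first column and the last row.
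\end{proof}

The support of $\Phi(A)$ depends on the \emph{excess} $n-m$. For excess $0$, $1$ and $2$, respectively, $\Phi(A)$ has the form
$$\begin{pmatrix}x&0&0&0\\0&a&b&0\\0&d&s&0\\0&0&0&y\end{pmatrix},\qquad
\begin{pmatrix}0&0&0&0\\u&0&0&0\\w&0&0&0\\0&v&z&0\end{pmatrix},\qquad
\begin{pmatrix}0&0&0&0\\0&0&0&0\\0&0&0&0\\\rho&0&0&0\end{pmatrix},$$
and it vanishes for larger excess. We record these as a \emph{square vector} $Z=(x,a,b,d,s,y)$, a \emph{wide vector} $V=(u,w,v,z)$ and a number $\rho$. Bars denote reflections, so $\ov Z$ is $Z$ with $b$ and $d$ exchanged. For a square matrix $s$ is the permanent, and the vector of $\ell$ is $(1,1,1,1)$.

Put $[p,q|p',q']=pq'+qp'-pp'$. By Lemma~\ref{lem:rec}, the operation $\diamond$ induces the following products:
\begin{equation}\label{eq:prod}
\begin{aligned}
ZZ'&=\big(xx'+\alpha,\ \alpha,\ [a,b|b',s'],\ [d,s|a',d'],\ [d,s|b',s']+yy',\ yy'\big),&\alpha&=[a,b|a',d'],\\
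ZV&=\big([a,b|u,w],\ [d,s|u,w]+yv,\ yv,\ yz\big),\\
VZ&=\big(ux,\ wx+\beta,\ \beta,\ [v,z|b,s]\big),&\beta&=[v,z|a,d],\\
V\ov{V'}&=\big(uu',\ uu',\ uw',\ wu',\ ww'+\gamma,\ \gamma\big),&\gamma&=[v,z|v',z'],\\
\ov VV'&=\big([u,w|u',w']+vv',\ vv',\ vz',\ zv',\ zz',\ 0\big).
\end{aligned}
\end{equation}
The products involving excess $2$ are
\begin{equation}\label{eq:two}
\begin{gathered}
VV'=[v,z|u',w'],\quad\rho Z=\rho x,\quad Z\rho=y\rho,\quad\rho\ov V=\rho\,(0,u,u,w),\quad\ov V\rho=\rho\,(v,z,0,0),\\
\rho\ov{\rho'}=\rho\rho'(0,0,0,0,1,1),\qquad\ov\rho\rho'=\rho\rho'(1,0,0,0,0,0).
\end{gathered}
\end{equation}
All other nonzero products follow from the rule $\ov{XY}=\ov Y\,\ov X$.

\subsection{A better construction}\label{sub:lower}

The lower bound in~\cite{wagner} places copies of a good matrix along the diagonal. We do better by repeatedly wrapping three new rows and columns around a single matrix.

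\begin{theorem}\label{thm:lower}
Let $\lambda=6.5663\ldots$ be the real root of $\lambda^3-7\lambda^2+3\lambda-1$. Then $f_{312}(n)=\Omega(\lambda^{n/3})$, so $c\ge\lambda^{1/3}>1.8725$. Moreover $f_{312}(25)\ge5\,221\,225$.
\end{theorem}

\begin{proof}
Let $J=\ell\diamond\ov\ell$ be the $2\times2$ all-ones matrix, with vector $(1,1,1,1,2,1)$. Define tree matrices of order $3k+2$ by
$$C_0=J,\qquad C_{k+1}=\ell\diamond\Big(\big(J\diamond(C_k\diamond J)\big)\diamond\ov\ell\Big).$$
Suppose that $C_k$ has vector $(p,p,p+q,p,p+q+r,r)$, as holds for $k=0$ with $(p,q,r)=(1,0,1)$. By~\eqref{eq:prod}, the vectors of $C_k\diamond J$ and $J\diamond(C_k\diamond J)$ are
\begin{gather*}
(2p+q,\ p+q,\ 2p+q,\ p+q+r,\ 2p+q+2r,\ r),\\
(3p+2q+r,\ p+q+r,\ 2p+q+2r,\ 2p+2q+r,\ 4p+2q+3r,\ r).
\end{gather*}
Also $\ell(Z\ov\ell)=(x,x,x+b,x,x+b+s,s)$. So the vector of $C_{k+1}$ has the same form, with parameters
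$$\begin{pmatrix}3&2&1\\2&1&2\\4&2&3\end{pmatrix}\begin{pmatrix}p\\q\\r\end{pmatrix}.$$
This positive matrix has Perron eigenvalue $\lambda$, so $\per(C_k)=\Theta(\lambda^k)$. The first claim follows because $f_{312}$ is nondecreasing.

The parameters of $C_1,C_2,C_3$ are $(4,4,7)$, $(27,26,45)$ and $(178,170,295)$. Hence the $13\times13$ matrix $B=(\ell\diamond(C_3\diamond J))\diamond\ov\ell$ has vector $(526,526,526,1169,2285,1116)$. The $25\times25$ matrix $B\diamond\ov B$ has permanent
\[[1169,2285|1169,2285]+1116^2=2285^2=5\,221\,225.\qedhere\]
\end{proof}

Using $C_1$ in place of $C_3$ gives a matrix of order $13$ with permanent $53^2=2809$, the value found in~\cite{wagner}.

\subsection{The growth rate for 312 is at most 1.91}\label{sub:upper}

To bound a bilinear recursion it is enough to exhibit convex sets that it preserves after rescaling. Rote~\cite{rote} used this idea to bound the number of minimal dominating sets of a tree. In our case a rather small family of vectors suffices.

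\begin{theorem}\label{thm:upper}
For all $n$ we have $f_{312}(n)\le1.91^n$.
\end{theorem}

\begin{proof}
Let $\kappa=1.91$ and $t=1/\kappa$. Multiply the vector of each $m\times n$ tree matrix by $t^{\min(m,n)-1}$. From now on, and in the appendix, all products are normalized accordingly. Thus $V\ov{V'}$, $\ov VV'$, $\rho\ov V$ and $\ov V\rho$ acquire a factor $t$, the products $\rho\ov{\rho'}$ and $\ov\rho\rho'$ acquire a factor $t^2$, and the others in~\eqref{eq:prod} and~\eqref{eq:two} are unchanged.

The \emph{dense generators} are the following vectors and their reflections:
\begin{align*}
E&=t\,(1,1,1,1,2,1),\\
G&=(.549,.300,.549,.549,1.097,.295),&P&=\ell G=(.549,1.098,.549,1.097),\\
H&=(.575,.370,.575,.575,1.017,.160),&Q&=\ell H=(.575,1.150,.575,1.017),\\
W&=(.288,.288,.588,.288,1.163,.575),\\
L&=(.302,.151,.609,.302,1.218,.302),&R&=\ell\ov L=(.302,.911,.609,1.218).
\end{align*}
The \emph{sparse generators} are the following vectors and their reflections:
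\begin{align*}
S_1&=(1,0,0,0,0,0),&S_2&=(0,0,1,0,1,0),&S_3&=(0,0,0,0,\kappa,0),&S_4&=(0,0,0,0,1,1),\\
T_1&=(1,1,0,0),&T_2&=(0,\kappa,0,0),&T_3&=(0,1,1,1),&T_4&=(0,0,0,\kappa).
\end{align*}
In excess $\pm2$ the only generator is the number $\kappa$. A vector is \emph{good} if it is coordinatewise at most a convex combination of generators of its type. We show that every tree matrix with at least two rows and two columns has a good vector. Good square vectors have $s\le\kappa$, so this proves the theorem.

The vectors of tree matrices are nonnegative and satisfy
\begin{equation}\label{eq:cone}
a\le b\le s,\quad a\le d\le s,\qquad u\le w,\quad v\le z,
\end{equation}
because their top left and bottom right entries are ones. The generators satisfy~\eqref{eq:cone} too, as do their convex combinations and coordinatewise maxima. Multiplication by such a vector, on either side, is a linear map with nonnegative coefficients. By induction and bilinearity, it is therefore enough to show that products of two generators are good, where we also allow $\ell$ on the left and $\ov\ell$ on the right. We work up to reflection.

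Call a pair $(p,q)$ \emph{small} if $0\le p\le q$ and $q+(\kappa-1)p\le\kappa$. Such a pair equals $p(1,1)+\frac{q-p}{\kappa}(0,\kappa)$, with coefficients adding up to at most $1$. Hence
\begin{equation}\label{eq:small}
(0,0,p,0,q,0),\quad(0,0,0,p,q,0),\quad(p,q,0,0),\quad(0,p,p,q)\quad\text{are good.}
\end{equation}
For every square generator, the pairs $(b,s)$, $(d,s)$, $(\kappa a,\kappa b)$ and $(\kappa a,\kappa d)$ are small, and we have $a\le x\le1$, $y\le1$ and $b+y\le s$. For every wide generator, and for $\ell$, the pairs $(u,w)$ and $(v,z)$ are small. Wide generators also satisfy $u+v\le w$. The bracket of two small pairs is at most $\kappa$, so all products in~\eqref{eq:two} are good.

\emph{Products with a sparse square factor.} For generators $Z$ and $V$, the vectors
\begin{gather*}
S_1Z=(x,0,0,0,0,0),\qquad S_2Z=(a,a,b,a,b,0),\\
\ov{S_2}Z=(0,0,0,d,s,0),\qquad S_4Z=(0,0,0,a,b+y,y)
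\end{gather*}
are at most $Z$. Likewise $S_1V=0$, $S_2V=(u,u,0,0)$, $\ov{S_2}V=(0,w,0,0)$ and $S_4V=(0,u+v,v,z)$ are at most $V$. The remaining products, in which a left factor $V$ may also be $\ell$, are good by~\eqref{eq:small}:
\begin{gather*}
S_3Z=(0,0,0,\kappa a,\kappa b,0),\qquad S_3V=(0,\kappa u,0,0),\qquad VS_1=(u,w,0,0),\\
VS_2=(0,0,0,z),\qquad V\ov{S_2}=(0,v,v,v),\qquad VS_3=(0,0,0,\kappa v),\qquad VS_4=(0,0,0,v).
\end{gather*}

\emph{Other products with a sparse factor.} Let $Z$ be a dense square generator. Then
\begin{gather*}
T_1Z=xT_1,\qquad T_2Z=xT_2,\qquad T_4Z=(0,\kappa a,\kappa a,\kappa b),\\
ZT_1=(b,s,0,0),\qquad ZT_2=(\kappa a,\kappa d,0,0),\qquad ZT_4=yT_4
\end{gather*}
are good, and $T_3Z\le\ell Z$, which is treated below. The vector $ZT_3=(a,d+y,y,y)$ is at most $Q$ unless $Z=\ov W$, in which case it is at most $.85Q+.06T_2+.09T_3$.

Next, $T_2\ov V=(0,0,0,u,w,0)$ and $T_4\ov V=vS_4$ are good, also for $V=\ell$. In the other products of type $V\ov{V'}$ we may replace any $T_1$ or $T_3$ by the larger vector $\ell$.

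Finally, $\ov VT_1=twS_1$, $\ov VT_2=uS_1$ and $\ov VT_4=(0,0,v,0,z,0)$ are good. This leaves $\ov VT_3=t(u+v,v,v,z,z,0)$ with $V\in\{T_3,P,Q,R\}$. It is at most $E$ if $V=T_3$, and at most $\ov{EZ}$ if $V=\ell Z$ with $Z\in\{G,H,\ov L\}$.

\emph{Products with no sparse factor.} We have $\ell\ov\ell=E$. For a dense square generator $Z$, the vector $\ell Z=(x,x+d,d,s)$ is at most one of $P,Q,R$. Each remaining product is, up to reflection, at most one of the products listed in Appendix~\ref{app}, where we give a convex combination that bounds it.
\end{proof}

\section{Computing the permanent}\label{sec:comp}

Wagner~\cite{wagner} reports that the cost of evaluating permanents limited his search, and asks whether avoiding $312$ makes them easy to compute. It does, and no longer pattern has this effect unless all of \#P can be computed in polynomial time. The staircase and spiral arrangements below are adapted from the hardness proofs of Jel\'inek and Kyn\v cl~\cite{jk} for permutation pattern matching.

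\begin{theorem}\label{thm:dich}
Fix $\sigma\in S_k$. If $k\le3$, the permanent of a $\sigma$-avoiding 0-1 matrix can be computed in polynomial time. If $k\ge4$, any square 0-1 matrix can be transformed in polynomial time into a $\sigma$-avoiding one with the same permanent, so the problem is \#P-complete.
\end{theorem}

\begin{proof}
For $k\le3$ it suffices to treat $321$ and $312$. In the first case the graph is planar and Kasteleyn's method applies. In the second case we apply Lemmas~\ref{lem:split} and~\ref{lem:rec} recursively. The quantity $m+n-2$ is additive under splitting, so there are $O(n)$ steps.

Now let $k\ge4$. Since $\sigma$ contains a pattern of length four, we may assume by symmetry that it is one of
$$4321,\quad4231,\quad3421,\quad4132,\quad4123,\quad3412,\quad2413.$$

Let $A$ be an $n\times n$ matrix and put $w=2n$. A \emph{host} consists of an even number of layers $V_1,V_2,\dots$, each a copy of $\{1,\dots,w\}$. Odd layers are rows and even layers are columns, and equal elements of consecutive layers are joined. In addition, for each $i\equiv1\pmod4$ we may choose one $h$ and add the two \emph{twin} edges that join $h,h+1\in V_i$ to $h+1,h\in V_{i+1}$, respectively.

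We first find a subgraph of a host with $\per(A)$ perfect matchings. Run $w$ disjoint paths through the layers, one for each row and each column of $A$. A pair of twins allows two neighbouring paths to exchange positions. For each one of $A$ in turn, use such exchanges to bring its two paths next to each other. Then use a single twin edge as a \emph{rung}, joining a row vertex on the path of the row to a column vertex on the path of the column. This needs $O(n^3)$ layers. Finally, delete the last vertex of each row path and the first vertex of each column path.

Each path now has one more vertex of its own colour than of the other colour, and rungs meet it only at vertices of its own colour. So a perfect matching uses exactly one rung at each path. Conversely, every such set of rungs extends uniquely to a perfect matching. The subgraph thus has $\per(A)$ perfect matchings, and it remains to order the rows and columns of a host so that it avoids $\sigma$.

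In each of the following orders, twins occupy adjacent rows and adjacent columns. If both occur in a copy of $\sigma$, they therefore represent entries that are adjacent in position and in value.

\emph{The patterns $4321$, $4231$, $3421$, $4132$.} Order the vertices by layer, and increasingly within layers. The ones lie at positions $(r,r)$ and $(r+w,r)$, together with twins $(r,r+1),(r+1,r)$. In any copy of $321$, the first two ones must be twins. But each of these four patterns contains a $321$ whose first two entries are not adjacent in both position and value.

\emph{The pattern $4123$.} Modify this order by reversing the layers $V_i$ with $i\equiv0,3\pmod4$. The matrix is block lower bidiagonal. Its diagonal blocks are identity matrices with possible twins, and its subdiagonal blocks are anti-identity matrices. Suppose that three ones forming $123$ lie strictly southwest of a one $p$. No two of them are in the same subdiagonal block. So $p$ is in a diagonal block, and the three ones lie, in order, in the block to its left, at its twin, and in the block below it. The first of them is then in a row strictly between those of two twins, which is impossible.

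\emph{The patterns $3412$ and $2413$.} For $j\in\{1,\dots,w\}$ and $h=iw+j$, give element $j$ of the layers $V_{4i+1},V_{4i+2},V_{4i+3},V_{4i+4}$ the coordinates $-h,-h,h,h$, respectively. Order rows and columns by coordinate. Let $\mathcal D$ consist of the ones $(-h,-h)$, $(h,h)$ and the twins. Let $\mathcal A$ consist of the other ones, at $(h,-h)$ and $(-h-w,h)$. Any two members of $\mathcal A$ form $21$, whereas two members of $\mathcal D$ do so only if they are twins.

Neither pattern can use a pair of twins. A copy is therefore the union of an increasing subsequence in $\mathcal D$ and a decreasing one in $\mathcal A$. For $3412$ there is no such partition. For a copy $(r_1,c_1),\dots,(r_4,c_4)$ of $2413$, listed from top to bottom, the first and last ones must be in $\mathcal D$ and the middle two in $\mathcal A$. We have $c_3<c_1<c_4<c_2$. If $r_3<0$ then $r_1<0<c_1$, and if $r_2>0$ then $c_4<0<r_4$. Both are impossible in $\mathcal D$, so $r_2<0<r_3$. But then
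$$c_4=r_4>r_3=-c_3>-c_1\ge-r_1-1\ge-r_2>c_2,$$
a contradiction. The \#P-completeness now follows from Valiant's theorem~\cite{valiant}.
\end{proof}

\section{Concluding remarks}

Theorems~\ref{thm:lower} and~\ref{thm:upper} leave the range $2^{0.905}<c<2^{0.934}$. We chose $1.91$ so that the proof could be checked by hand, and we expect that more generators would lower it. We believe that the construction has the correct growth rate, but we have not proved this.

\begin{conjecture}
The limit $c$ equals $\lambda^{1/3}$, where $\lambda$ is the real root of $\lambda^3-7\lambda^2+3\lambda-1$.
\end{conjecture}

For longer monotone patterns, the construction in Theorem~\ref{thm:321} can be carried out with inner layers of size $m$ and outer layers of size about $m/2$. Our upper bound does not extend, as it relies on planarity.

\begin{problem}
Let $\sigma$ be the decreasing pattern of length $m+1$. Is $\lim f_\sigma(n)^{1/n}=\left(m!\binom{m}{\lfloor m/2\rfloor}\right)^{1/m}$?
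\end{problem}

\newpage
\appendix
\section{The products for Theorem~\ref{thm:upper}}\label{app}

Write $\vee$ for the coordinatewise maximum, and put $K=G\vee H$, $M=W\vee L$, $O=P\vee Q$ and $N=O\vee R$. The middle column is the normalized product, computed from~\eqref{eq:prod}, in thousandths and rounded up. The rounded vector is coordinatewise at most the convex combination on its right.

{\small
$$\begin{array}{c|l|l}
\text{Product}&\text{Value in thousandths}&\text{Bound}\\\hline
EE&(549,275,549,549,1097,275)&G\\
EG&(575,288,575,445,1017,155)&H\\
EH&(603,302,533,495,918,84)&.93H+.07S_1\\
EW&(302,151,609,302,1218,302)&L\\
E\ov W&(459,308,609,459,1061,302)&.6G+.25E+.15S_2\\
EL&(317,159,638,238,1115,159)&.4G+.4L+.2S_2\\
E\ov L&(477,319,638,398,954,159)&.76H+.08E+.16S_2\\
GG&(541,240,466,466,991,88)&H\\
GH&(581,265,449,519,921,48)&.93H+.07S_1\\
HH&(620,289,495,495,865,26)&.88H+.12S_1\\
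KM&(345,171,576,324,1188,170)&.8L+.2G\\
K\ov M&(459,285,513,501,1028,170)&G\\
M\ov M&(360,268,448,448,976,331)&E\\
MW&(263,176,524,351,1221,331)&.76L+.215\ov W+.025S_3\\
ML&(227,136,547,230,1100,174)&L\\
\ov ML&(181,90,360,276,1287,174)&.5W+.3\ov W+.2S_3\\
\ov WW&(166,83,335,335,1353,331)&.38W+.38\ov L+.24S_3\\\hline
EO&(603,1205,302,575)&.57Q+.28T_1+.15T_2\\
ER&(477,954,319,638)&Q\\
KN&(544,1142,180,360)&Q\\
MN&(516,1225,351,701)&.9Q+.1T_2\\
\ov MO&(340,1382,331,631)&.64P+.36T_2\\
\ov MR&(267,1089,351,701)&Q\\\hline
OE&(302,1177,575,876)&.85Q+.06T_2+.09T_3\\
OK&(331,1186,524,931)&.94Q+.06T_2\\
RE&(159,1115,638,957)&.8Q+.2T_3\\
RK&(174,1100,576,1019)&.8Q+.2R\\
N(M\vee\ov M)&(174,894,547,1113)&R\\\hline
\rule{0pt}{11pt}\ell\ov P&(288,288,575,288,1150,575)&W\\
\ell\ov Q&(302,302,603,302,1135,533)&.8W+.14E+.06S_2\\
\ell\ov R&(159,159,477,159,1115,638)&.84W+.16S_4\\
O\ov N&(174,174,347,347,1226,534)&.4W+.4\ov W+.12S_3+.08S_4\\
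R\ov R&(48,48,145,145,1018,583)&.84W+.16S_4\\\hline
\rule{0pt}{11pt}\ov ON&(703,184,367,350,700,0)&.69H+.31S_1\\
\ov RR&(435,195,389,389,777,0)&H
\end{array}$$}

\end{document}
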